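# Discriminative Feature Feedback at a Constant Cost per Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with discriminative feature feedback, a learner justifies each prediction by pointing to an earlier example, and a teacher answers a mistake with a feature that tells the two examples apart. For a concept with $m$ components and a stream with $k$ exceptional examples, the best known mistake bound is $m(m-1)+mk$. Sabato (2023) asked whether the cost of an exception can be made constant. We show that it can be brought arbitrarily close to one. For every $\gamma\in(0,1/3]$, a randomized algorithm makes at most $(1+5\gamma)k+O(m^2\gamma^{-2}\log(m/\gamma))$ mistakes in expectation, without knowing $m$ or $k$ and for any number of features. It adapts the forced exploration that Oswal, Bhargava and Nowak (2019) used to discover relevant features in linear bandits.

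We also prove two limitations. Constant cost with a polynomial additive term is impossible for deterministic learners, and for all learners if exceptions are counted in hindsight by rounds. Under standard complexity assumptions, no polynomial-time learner approaches the exception rate on random streams at a polynomial rate. This answers a second question of Sabato.

## 1 Introduction

Discriminative feature feedback (DFF) was introduced by Dasgupta et al. (2018). The instance space is a union of $m$ hidden components, each carrying one label, and any two components with different labels are separated by a single feature. A teacher who reveals these features allows learning with $O(m^2)$ mistakes, even when there are infinitely many features.

The known guarantees weaken sharply when the teacher is imperfect. With $k$ exceptional examples, Sabato (2023) proved the bound
$$m(m-1)+mk. \tag{1}$$
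It becomes vacuous once a $1/m$ fraction of the stream is exceptional. When every component has its own label, she obtained $2m(m-1)+6k$, because the correct label then identifies the rule that needs repair. She left open whether a constant cost per exception is possible when components share labels. That case includes every binary problem with more than two components.

We answer this question with an idea from linear bandits. Oswal et al. (2019) run a standard learner on the features revealed so far and mix in uniformly random actions. A random action exposes each missing feature with some probability $p$. It searches for all of them at once, so the time to find them all exceeds $1/p$ by only a logarithmic factor.

In DFF the action is the earlier example that the learner points to. Carrying the idea over raises two difficulties.

1. No set of informative actions is given. The learner must collect a pool of examples, some of which are exceptions. A small pool misses components, while a large pool makes $p$ small.
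2. Exploration cannot be scheduled by time. An initial phase misses components that appear late. A rate of $1/\sqrt t$ can cause unboundedly many mistakes even when $k=0$.

Our algorithm explores only when a weighted vote among candidate classifiers is divided. Its pool grows roughly as the square root of the number of rounds in which the vote is divided or wrong. The results are as follows.

- **Theorem 1** replaces (1) by $2k+O(m^2\log m)$, and more generally brings the coefficient of $k$ arbitrarily close to one.
- **Theorem 2** shows that randomization is necessary, and that the answer changes if exceptions are counted in hindsight by rounds.
- **Theorem 3** shows that matching the exception rate in polynomial time would give an efficient algorithm for learning DNF formulas. Our own algorithm takes exponential time.

### 1.1 Motivating Application

Suppose a system sorts support requests into urgent and routine, and shows an analyst a similar past request with each decision. When it errs, the analyst names a difference, such as "this one reports lost data." Each label covers many kinds of request. One careless answer can damage the rule for one kind, and later mistakes do not show which rule was damaged. Bound (1) allows for rebuilding an entire rule after each such answer. We would like the answer to cost about one mistake.

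### 1.2 Definitions

Let $\mathcal X$ be the instance space, and let $\Phi$ be a set of Boolean features on $\mathcal X$ that is closed under negation. The learner starts with one labeled example $(x_0,y_0)$. Each round $t=1,\dots,T$ proceeds as follows.

1. The learner sees $x_t$.
2. It names an earlier index $e_t<t$, its *explanation*, and predicts $y_{e_t}$.
3. If the prediction differs from $y_t$, the teacher reveals $y_t$ and a feature $\phi_t\in\Phi$.

In either case the learner knows $y_t$ after the round. It can evaluate any revealed feature on any instance. We write $M_T$ for the number of mistakes, $[n]=\{1,\dots,n\}$, and $H_m=\sum_{i\le m}1/i$.

### 1.3 Related Work

Dasgupta and Sabato (2020) introduced exceptions. They proved an upper bound of $O(m^2k+mk^2)$ for $k\ge1$ and a lower bound of $\Omega(m^2)$. Sabato (2023) proved the two bounds quoted above. For i.i.d. streams she also gave an inefficient algorithm whose mistake rate approaches the exception rate with polynomially many samples, and asked whether an efficient one exists.

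Bar Oz et al. (2025) study general teacher classes and count exceptional rounds rather than examples. They construct a class in which each exception costs a full realizable mistake bound. Theorem 2 gives a lower bound under their way of counting for the component model itself.

Iverson et al. (2026) show that randomization can improve the realizable bound for general teacher classes by an unbounded factor. In that case, as their abstract describes, they also obtain a dimension-independent non-realizable bound by introducing hypotheses incrementally. The component model has no such realizable gap (Section 4.1). To our knowledge, (1) has remained the best bound for it.

Several of our ingredients are borrowed. The lists of rules come from Dasgupta et al. (2018), and admitting examples at random appears in Sabato (2023). The vote is the weighted majority method of Littlestone and Warmuth (1994). Splitting experts according to which feedback they trust is a standard device (Auer and Long, 1999; Ben-David et al., 2009). Our hardness proof adapts the reduction of Kanade and Steinke (2014) for sleeping experts. The additional step is to simulate the teacher without knowing the target.

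## 2 Model for Feature Feedback

We use the model of Dasgupta and Sabato (2020) and Sabato (2023), with the order of play made explicit.

**Assumption 1 (Components).** There are sets $G_1,\dots,G_m$ with labels $\ell_1,\dots,\ell_m$, and a map $c:\mathcal X\to[m]$ with $x\in G_{c(x)}$. Whenever $\ell_i\ne\ell_j$, a feature $\phi_{ij}=\neg\phi_{ji}$ in $\Phi$ is true on $G_i$ and false on $G_j$.

We call this structure a *representation*. The learner knows neither the representation nor its size $m$.

**Assumption 2 (Exceptions).** Each example is either *valid* or an *exception*. A valid example has $y_t=\ell_{c(x_t)}$. If round $t$ is a mistake and examples $t$ and $e_t$ are both valid, then $\phi_t=\phi_{c(x_t),c(x_{e_t})}$. The expected number of exceptions in the stream is at most $k$.

The label of an exception is arbitrary. So is the feature returned for any pair that contains an exception. The learner is not told which examples are exceptions.

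**Assumption 3 (Order of play).** The representation is fixed before play. The instance $x_t$, its label and its status are chosen before the learner draws its random bits for round $t$. They may depend on everything that happened in earlier rounds.

Fixed streams and i.i.d. streams both satisfy Assumption 3.

## 3 Algorithm

We first recall the principle behind weighted majority. Suppose experts have total weight one, and in round $t$ a fraction $L_t$ of the current weight is multiplied by $1-\gamma$. The final total is then at most $\exp(-\gamma\sum_tL_t)$. Hence $\sum_t L_t$ is small whenever some expert keeps a substantial weight. Forced exploration will ensure that such an expert exists.

The learner keeps a pool $P$ of past indices. A *rule* is a pair $(r,V)$, where $r\in P$ and $V$ is a finite set of features called *vetoes*. The rule *fires* on $x$ if no veto is true at $x$. Our experts are *lists* of rules. A list predicts $y_r$ for its first firing rule, and predicts $y_0$ if no rule fires.

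To *offer* an edit means to replace each list of weight $w$ by an edited copy of weight $\beta w$ and an unedited copy of weight $(1-\beta)w$. Offers preserve the total weight. Given $\gamma\in(0,1/3]$, set
$$\lambda=1+3\gamma,\qquad \beta=\frac{\gamma^2}{32},\qquad q_n=\sqrt{\frac{\gamma}{n(2+\ln n)}}.$$

**Algorithm 1: Forced-Exploration DFF (FE-DFF)**

Start with $P=\{0\}$, a counter $n=0$, and one empty list of weight one. In round $t$:

1. Let $u(y)$ be the fraction of weight that predicts $y$ on $x_t$. Put $p(y)=\max\{0,\lambda u(y)-2\gamma\}$.
2. If $p(a)\ge1-\gamma$ for some label $a$, the round is *confident*. Draw $e_t$ uniformly from the pool members labeled $a$.
3. Otherwise the round is *uncertain*. For each $y$, with probability $p(y)$ draw $e_t$ uniformly from the pool members labeled $y$. With the remaining probability, draw $e_t$ uniformly from all of $P$.
4. Predict $y_{e_t}$ and receive the feedback. If the round was confident and correct, go to the next round.
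5. Otherwise the round is *active*. Increase $n$ by one and do the following.
   - *Penalize* lists by multiplying their weights by $1-\gamma$. In a confident round, penalize those that predicted $a$. In an uncertain round, penalize all that predicted wrongly.
   - If the learner erred, offer the edit "add $\phi_t$ to the vetoes of the rule for $e_t$, if there is one."
   - With probability $q_n$, add $t$ to $P$ and offer the edit "append the rule $(t,\emptyset)$."

Every label with positive weight occurs in the pool. Lemma 1 shows that the label $a$ in Step 2 is unique, and that Step 3 explores with probability at least $\gamma$.

## 4 Mistake Analysis

We state the bounds here and outline why they hold. Complete proofs are in the appendices.

### 4.1 Mistake Bound for Algorithm 1 (FE-DFF)

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1–3, for every $\gamma\in(0,1/3]$ and every $T$, FE-DFF satisfies
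$$\mathbb E M_T\le(1+5\gamma)\,k+C\,\frac{m^2}{\gamma^2}\ln\frac m\gamma .$$

The bound does not depend on the horizon, the number of labels or the number of features. Beyond the exceptions themselves, it pays for three things:

1. waiting until each component has a valid example in the pool;
2. waiting until the features that separate these examples are revealed;
3. identifying the list that accepted the right edits.

**Corollary 1.** Let $m\ge2$.

(a) With $\gamma=1/5$, FE-DFF has $\mathbb EM_T\le2k+O(m^2\log m)$.

(b) If $m$ and $k\ge 1$ are known, the choice $\gamma=\min\{1/3,(m^2/k)^{1/3}\}$ gives
$$\mathbb EM_T\le k+O\big(((mk)^{2/3}+m^2)\log(m+k)\big).$$

(c) If $k=\epsilon T$ and $\alpha\in(0,1]$, the choice $\gamma=\alpha/10$ gives $\mathbb EM_T/T\le\epsilon+\alpha$ once $T$ exceeds a constant times $m^2\alpha^{-3}\log(m/\alpha)$.

Each part follows by substitution. Part (c) extends convergence to the exception rate from i.i.d. streams to adversarial ones.

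#### 4.1.1 Proof Sketch of Main Result

We follow a reference list that accepts one valid example from each component and at most one true veto for each pair of components. It accepts at most $m^2$ edits. Let $N$ be the number of active rounds and write $q=q_N$.

A component enters the pool after about $1/q$ of its active rounds, and the pool reaches size $K\approx qN$. In an uncertain round, each feature that the current component still needs is revealed with probability at least $\gamma/K$. Thus all of them are found within about $K\ln m/\gamma$ such rounds. Confident rounds are handled in the same way, one label at a time.

The reference list is therefore penalized at most about
$$k+\frac mq+\frac{m\,qN\ln m}{\gamma}$$
times. The last two terms grow like $\sqrt N$, up to logarithms. The probabilities $p(y)$ are chosen so that the vote bounds $M_T+\gamma N$, and the extra $\gamma N$ absorbs these terms.

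**Lower bound.** The coefficient of $k$ cannot be below one. Take a single component labeled $0$ and let the labels of distinct instances be fair coins. The expected numbers of mistakes and of exceptions are then both $T/2$.

The $\Omega(m^2)$ bound of Dasgupta and Sabato (2020) applies to randomized learners, as the following short argument confirms. Give instances $x_{ij}$, for $i,j\le\lfloor m/2\rfloor$, independent fair labels $z_{ij}$. The components are the positive instances of each row and the negative instances of each column. Row $i$ is separated from column $j$ by the feature that equals $z_{ij}$ at $x_{ij}$, is true on the rest of row $i$, and is false elsewhere. A round exposes at most two labels, so an instance with an unexposed label can be presented $\Omega(m^2)$ times.

Corollary 1(a) therefore has the optimal order $k+m^2$, apart from one factor of $\log m$ on the second term.

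### 4.2 The Need for Randomization

Bar Oz et al. (2025) count exceptions differently. Given a finished transcript and a representation, say that a round *deviates* if its label or feature differs from the one the representation prescribes. The representation may be chosen after the interaction, so Assumption 3 need not hold.

**Theorem 2.** Let $w,R\ge2$ be integers, $m=6wR^{2w}$ and $T=R^{w^2}-1$. For every learner there are a stream with two labels and a teacher, both fixed in advance, such that:

- $\mathbb EM_T\ge T/2$;
- every possible transcript has at most $T/R$ deviating rounds with respect to some representation of size at most $m$.

If the learner is deterministic, the interaction also satisfies Assumptions 1–3 with $k\le T/R$.

**Corollary 2.** Suppose a mistake bound $a(m)k+b(m)$ holds for a deterministic learner under Assumptions 1–3, or for any learner when $k$ counts deviating rounds. Then, along an infinite sequence of values of $m$:

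(a) if $b(m)=O(m^D)$ for an integer $D\ge1$, then $a(m)=\Omega(m^{1/(4D+2)})$;

(b) if $a$ is bounded, then $b(m)\ge m^{\Omega(\log m)}$.

### 4.3 The Cost of Computation

Now let the instances be $\{0,1\}^d$, let the features be the literals, and let the examples be i.i.d. with exception rate $\epsilon$. Call a learner *efficiently convergent* if, given $d$ and $\alpha$, it computes a horizon $T$, plays $T$ rounds in total time $\mathrm{poly}(d,1/\alpha)$, and guarantees $\mathbb EM_T/T\le\epsilon+\alpha$.

**Theorem 3.** Fix any $\epsilon_0\in(0,1)$. Suppose a learner is efficiently convergent on all sources that have $\epsilon\le\epsilon_0$ and at most $d+1$ components, all with distinct labels. Then disjunctions are agnostically learnable in polynomial time under arbitrary distributions.

The conclusion implies polynomial-time PAC learning of DNF formulas (Kearns et al., 1994). This is impossible if local pseudorandom generators of arbitrary polynomial stretch exist (Daniely and Vardi, 2021). It is also impossible under the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016).

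Under either assumption, Sabato's second question has a negative answer. In particular, the guarantee of Theorem 1 cannot be achieved in time polynomial in $d$, $T$ and $1/\gamma$.

## 5 Conclusion

Choosing explanations at random lets a DFF learner pay close to one mistake per exception, even when components share labels. Randomization is necessary for constant cost with a polynomial additive term, and approaching cost one is computationally hard under standard assumptions.

Two questions remain. We do not know whether the factor $\log m$ in Corollary 1(a) is necessary. Also, Theorem 3 uses a growing number of labels and concerns coefficients tending to one. It leaves room for an efficient learner with a fixed constant cost per exception.

## Appendix A: Proof of Theorem 1

We first charge mistakes to penalized weight and compare that weight with a reference list. We then bound the two waiting times of this list.

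Let $\mathbb P_t$ and $\mathbb E_t$ condition on all earlier rounds together with $x_t$, $y_t$ and the status of example $t$. This information determines whether round $t$ is confident, whether it is active, and which lists are penalized. By Assumption 3, the learner's random bits in round $t$ are independent of it.

Let $A_t$ indicate that round $t$ is active, and let $L_t$ be the fraction of weight penalized in it. Put $N=\sum_tA_t$ and $\bar N=\max\{N,1\}$. Let $K$ be the final size of the pool.

### A.1 Charging mistakes to penalized weight

**Lemma 1.** At most one label has $p(a)\ge1-\gamma$, and in an uncertain round $\sum_yp(y)\le1-\gamma$. In every round,
$$\mathbb P_t(\text{mistake})+\gamma A_t\le\lambda L_t .$$

*Proof.* If at least two values $p(y)$ are positive, their total is at most $\lambda-4\gamma=1-\gamma$. This gives uniqueness. If at most one is positive and the round is uncertain, the total is below $1-\gamma$ by definition.

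For the inequality there are three cases. In an inactive round both sides are zero. In an active confident round the left side is $1+\gamma$, and $p(a)\ge1-\gamma$ gives $1+\gamma\le\lambda u(a)=\lambda L_t$. In an uncertain round the left side is at most
$$1-p(y_t)+\gamma\le1+3\gamma-\lambda u(y_t)=\lambda(1-u(y_t))=\lambda L_t.\qquad\square$$

### A.2 The reference list

The *representative* $r_j$ of component $j$ is the first index $t\ge1$ added to the pool for which example $t$ is valid and $c(x_t)=j$. When $r_j$ is added, initialize
$$U_j=\{i:\ i\text{ already has a representative and }\ell_i\ne\ell_j\}.$$

Call round $t$ a *discovery for $j$* if example $t$ is valid, $c(x_t)=j$, component $j$ already has a representative, and $e_t=r_i$ for some $i\in U_j$. Such a round is a mistake, so it is active, and Assumption 2 gives $\phi_t=\phi_{ji}$. We then remove $i$ from $U_j$. The set $U_j$ changes in no other way.

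The *reference list* follows one branch at each offer. It accepts a new rule exactly when its index is a representative, and accepts a veto exactly at discoveries. It accepts at most $m+\binom m2\le m^2$ edits. Its state at the start of a round is determined by the earlier rounds.

**Lemma 2.** Suppose example $t$ is valid and $j=c(x_t)$ has a representative at the start of round $t$. If the reference list predicts $b\ne y_t$, then $U_j$ contains some $i$ with $\ell_i=b$.

*Proof.* Every veto of the rule for $r_j$ has the form $\phi_{i'j}$, which is false on $G_j$. That rule therefore fires. So the prediction comes from an earlier rule, for some $r_i$ with $\ell_i=b\ne\ell_j$, and $i$ was initially in $U_j$. Had $i$ been removed, this rule would have the veto $\phi_{ji}$. That veto is true at $x_t$, so the rule would not fire. $\square$

**Lemma 3.** If the reference list is penalized $Z$ times, then on every run
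$$\sum_tL_t\le(1+\gamma)Z+\frac{m^2}{\gamma}\ln\frac1\beta+\frac\gamma8N .$$

*Proof.* There are at most $2N$ offers. Comparing the weight of the reference list with the total weight gives
$$\beta^{m^2}(1-\beta)^{2N}(1-\gamma)^Z\le\prod_t(1-\gamma L_t)\le\exp\Big(-\gamma\sum_tL_t\Big).$$
Take logarithms, and use $-\ln(1-\gamma)\le\gamma(1+\gamma)$ and $-\ln(1-\beta)\le2\beta=\gamma^2/16$. $\square$

Let $Z_1$ count the active rounds with a valid example whose component has no representative at the start of the round. Let $Z_2$ count the remaining rounds with a valid example in which the reference list is penalized. Then
$$\mathbb EZ\le k+\mathbb EZ_1+\mathbb EZ_2. \tag{2}$$

### A.3 Waiting for representatives

**Lemma 4.** We have $\mathbb EZ_1\le m\,\mathbb E[1/q_{\bar N}]$ and $\mathbb EK\le1+4\,\mathbb E[\bar Nq_{\bar N}]$.

*Proof.* Let $n_t=\sum_{s\le t}A_s$. In a round counted by $Z_1$, the index $t$ becomes a representative with conditional probability $q_{n_t}$. Representatives arise in no other rounds. There are at most $m$ of them and $q_n$ is decreasing, so
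$$\mathbb EZ_1=\mathbb E\sum_{t\text{ a representative}}\frac1{q_{n_t}}\le m\,\mathbb E\frac1{q_{\bar N}}.$$

Next, $\mathbb EK=1+\mathbb E\sum_{n\le N}q_n$. The function $n^{3/4}q_n$ is nondecreasing, since the derivative of its logarithm with respect to $\ln n$ is $\frac14-\frac1{2(2+\ln n)}\ge0$. Hence
$$\sum_{n\le\bar N}q_n\le\bar N^{3/4}q_{\bar N}\sum_{n\le\bar N}n^{-3/4}\le4\bar Nq_{\bar N}.\qquad\square$$

### A.4 Waiting for the relevant features

**Lemma 5.** We have $\mathbb EZ_2\le(2mH_m/\gamma)\,\mathbb EK$.

*Proof.* Fix $j$ and consider the rounds counted by $Z_2$ with $c(x_t)=j$. Whether $t$ is such a round is determined by the conditioning in $\mathbb E_t$. Sets and pool sizes below are taken at the start of the round.

*Uncertain rounds.* Let $K_t$ be the pool size. By Lemma 2, $U_j$ is nonempty. By Lemma 1, each pool member is chosen with probability at least $\gamma/K_t$. Therefore
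$$1\le\mathbb E_t\left[\mathbf 1\{t\text{ is a discovery for }j\}\,\frac{K_t}{\gamma|U_j|}\right].$$
The values of $|U_j|$ at successive discoveries are distinct elements of $[m]$. So on every run, the quantities inside the expectation sum to at most $KH_m/\gamma$. The expected number of these rounds is thus at most $H_m\,\mathbb EK/\gamma$.

*Confident rounds with label $a$.* The reference list is penalized, so it predicted $a\ne y_t$. By Lemma 2, the set $U_{j,a}=\{i\in U_j:\ell_i=a\}$ is nonempty. Let $K_{t,a}$ be the number of pool members labeled $a$. The explanation is uniform among them, so
$$1=\mathbb E_t\left[\mathbf 1\{t\text{ is a discovery for }j\}\,\frac{K_{t,a}}{|U_{j,a}|}\right].$$
Each such discovery shrinks $U_{j,a}$. For fixed $a$, the quantities inside the expectation therefore sum to at most $H_m$ times the final number of pool members labeled $a$. Summing over $a$ gives $KH_m$.

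Adding the two cases and summing over $j$ gives $\mathbb EZ_2\le m(1+1/\gamma)H_m\,\mathbb EK$, which implies the claim. $\square$

### A.5 Proof of the main result

Write $\Lambda(n)=2+\ln n$ and
$$F(n)=\frac m{q_n}+\frac{2mH_m}{\gamma}(1+4nq_n).$$
By (2) and Lemmas 4 and 5, $\mathbb EZ\le k+\mathbb EF(\bar N)$. Since $q_n$ decreases and $nq_n$ increases, $F(n)$ increases and $F(n)/n$ decreases.

Let $n_0$ be the least positive integer with $n_0/\Lambda(n_0)\ge1600m^2/\gamma^3$. Then $n_0=O(m^2\gamma^{-3}\ln(m/\gamma))$. Also $n_0\ge m$, so $H_m\le\Lambda(n_0)$. It follows that
$$\frac{F(n_0)}{n_0}\le9m\sqrt{\frac{\Lambda(n_0)}{\gamma n_0}}+\frac{2m\Lambda(n_0)}{\gamma n_0}\le\frac{9\gamma}{40}+\frac{\gamma^2}{800m}\le\frac\gamma4 .$$
Considering $\bar N\le n_0$ and $\bar N>n_0$ separately gives $F(\bar N)\le\frac\gamma4(n_0+N)$.

Now sum Lemma 1 over $t$ and apply Lemma 3. Since $\lambda\le2$ and $\lambda(1+\gamma)\le1+5\gamma$,
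$$\mathbb EM_T+\gamma\,\mathbb EN\le(1+5\gamma)\Big(k+\frac\gamma4(n_0+\mathbb EN)\Big)+\frac{2m^2}\gamma\ln\frac{32}{\gamma^2}+\frac\gamma4\,\mathbb EN .$$
As $1+5\gamma\le8/3$, the coefficient of $\mathbb EN$ on the right is at most $11\gamma/12$. Since $N\le T$ is finite, we may cancel it and obtain
$$\mathbb EM_T\le(1+5\gamma)k+\gamma n_0+\frac{2m^2}\gamma\ln\frac{32}{\gamma^2}.$$
This proves Theorem 1. $\square$

## Appendix B: Proof of Theorem 2

### B.1 The stream and the teacher

Let $Q=R^w$ and $\mathcal X=[Q]^w$, and let $\Phi$ contain all Boolean functions on $\mathcal X$. Let $x_0,\dots,x_T$ enumerate $\mathcal X$. In round $t$, let $i_t$ be the first coordinate at which $x_t$ and $x_{e_t}$ differ, and let $s_t=x_t(i_t)$. On a mistake, the teacher returns the feature "coordinate $i_t$ equals $s_t$."

Draw the labels as independent fair bits. The feedback before round $t$ is independent of $y_t$, so every learner makes $T/2$ mistakes in expectation. Fix a labeling for which $\mathbb EM_T\ge T/2$.

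### B.2 A representation for each transcript

Fix a transcript. For a map $g:[Q]\to[R]$, call round $t$ a *collision* if $g(s_t)=g(x_{e_t}(i_t))$. The two arguments differ, so a uniformly random $g$ has $T/R$ collisions in expectation. Fix a map $g$ with at most that many.

Put $\rho_0=0$ and $\rho_t=\rho_{e_t}+1\bmod3$. Also put $i_0=1$ and $s_0=x_0(1)$. Give $x_t$ the color
$$(y_t,\rho_t,i_t,s_t,v_t),\qquad v_t=\big(g(x_t(1)),\dots,g(x_t(w))\big).$$
The components are the nonempty color classes, each labeled by its first entry. There are at most $2\cdot3\cdot w\cdot Q\cdot R^w=m$ of them.

Take components $G=(y,\rho,i,s,v)$ and $G'=(y',\rho',i',s',v')$ with $y\ne y'$. Write $G\to G'$ if $\rho=\rho'+1\bmod3$ and $g(s)\ne v'(i)$. The first condition prevents the relation from holding in both directions.

If $G\to G'$, separate $G$ from $G'$ by "coordinate $i$ equals $s$," and use its negation in the other direction. This feature is true on $G$. It is false on $G'$, because every $x\in G'$ has $g(x(i))=v'(i)\ne g(s)$. If neither direction holds, separate the two components by the indicator of the label. Assumption 1 is satisfied.

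All labels agree with this representation. In a mistaken round that is not a collision, the component of $x_t$ points to the component of $x_{e_t}$, so the teacher returned the prescribed feature. Hence at most $T/R$ rounds deviate.

A deterministic learner produces only one transcript. The representation and the deviating rounds are then determined before play. Declaring the examples of those rounds to be exceptions satisfies Assumptions 2 and 3. $\square$

### B.3 Proof of Corollary 2

Theorem 2 gives $T/2\le a(m)T/R+b(m)$. So $a(m)\ge R/4$ or $b(m)\ge T/4$.

For (a), fix $w=2D+1$ and let $R\to\infty$. Then $T/m^D$ grows like $R^w$, so eventually the first alternative holds. Also $R=(m/(6w))^{1/(4D+2)}$.

For (b), fix $R>4\sup_m a(m)$ and let $w\to\infty$. The second alternative holds, with $\ln m=\Theta(w)$ and $\ln T=\Theta(w^2)$. $\square$

## Appendix C: Proof of Theorem 3

By adding negated variables, it suffices to learn monotone disjunctions. Let $(z,b)\in\{0,1\}^d\times\{0,1\}$ have an arbitrary distribution, and write $\operatorname{err}(h)=\mathbb P(h(z)\ne b)$. Let $S\subseteq[d]$ index a best monotone disjunction, with error $\mathrm{opt}$.

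### C.1 Simulating the source and the teacher

We use instances with coordinates $0,\dots,d$ and labels $0,\dots,d+1$. With probability $1-\epsilon_0$, emit $x=(1,0,\dots,0)$ with $y=0$. Otherwise draw $(z,b)$, emit $x=(0,z)$, and choose $y$ as follows.

- If $b=1$, draw $y$ uniformly from $[d]$.
- If $b=0$, set $y=d+1$ with probability $1/d$, and otherwise draw $y$ uniformly from $[d+1]$.

For distinct labels $i,j$, define $\phi_{ij}(x)=x(i)$ if $i<j$, and $\phi_{ij}(x)=\neg x(j)$ if $i>j$. The teacher answers a mistake with $\phi_{y_t,y_{e_t}}$. Neither the source nor the teacher uses $S$, so both can be simulated from samples.

Let $f^*(x)$ be the least $i\in\{0\}\cup S$ with $x(i)=1$, or $d+1$ if there is none. Take the level sets $G_i=\{x:f^*(x)=i\}$ as components, with $G_i$ labeled $i$. If $i<j$ both index components, then $i\in\{0\}\cup S$, so $x(i)$ is true on $G_i$ and false on $G_j$. Thus Assumption 1 holds with the features $\phi_{ij}$.

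Call an example valid when $y=f^*(x)$. The teacher is then correct on every pair of valid examples, and the exception rate is $\epsilon=\mathbb P(f^*(x)\ne y)\le\epsilon_0$. The source meets the hypotheses of the theorem in dimension $d+1$.

### C.2 Extracting a classifier

Put $B(a)=\mathbf 1\{a\le d\}$, $\kappa_1=0$ and $\kappa_0=(1-1/d)/(d+1)$. For an example generated from $(z,b)$ and any label $a$,
$$\mathbb P(y=a\mid z,b)\le\kappa_b+\tfrac1d\,\mathbf 1\{B(a)=b\},$$
with equality when $a\ne0$. For any predictor $f$, let $h_f(z)=B(f(0,z))$. Then
$$\mathbb P(f(x)=y)\le1-\epsilon_0+\epsilon_0\Big(\mathbb E\kappa_b+\frac{1-\operatorname{err}(h_f)}d\Big).$$
Equality holds for $f^*$, and $h_{f^*}$ is the best disjunction. Subtracting gives
$$\operatorname{err}(h_f)-\mathrm{opt}\le\frac d{\epsilon_0}\big(\mathbb P(f(x)\ne y)-\epsilon\big). \tag{3}$$

Given $\eta\in(0,1)$, run the learner with $\alpha=\epsilon_0\eta/(2d)$. Choose $t$ uniformly from $[T]$. Let $f$ be the learner's prediction rule at the start of round $t$, with its random bits for that round fixed. This rule can be evaluated in polynomial time, and its expected error is $\mathbb EM_T/T\le\epsilon+\alpha$.

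By (3), $\mathbb E\operatorname{err}(h_f)\le\mathrm{opt}+\eta/2$. Markov's inequality gives
$$\mathbb P\big(\operatorname{err}(h_f)>\mathrm{opt}+\eta\big)\le\frac{\mathrm{opt}+\eta/2}{\mathrm{opt}+\eta}\le1-\frac\eta4 .$$
Repeat the procedure $O(\eta^{-1}\log(2/\delta))$ times and choose the best classifier on a fresh sample of polynomial size. By Hoeffding's inequality and a union bound, its error is at most $\mathrm{opt}+2\eta$ with probability at least $1-\delta$. The total running time is polynomial. $\square$

**Remark.** One may further require that labels be a function of the instance and that every returned feature separate the two examples. To meet this, append $s$ random bits to each instance, and draw the label of each extended instance once from its conditional law. When $\phi_{y_t,y_{e_t}}$ fails to separate the pair, return any literal that does. This affects only pairs containing an exception. The exception rate remains at most $\epsilon_0$ and has mean $\epsilon$. The simulation is exact unless two appended strings coincide, which has probability at most $(T+1)^22^{-s}$. Taking $s=O(\log(d/\alpha))$ makes this at most $\alpha$, and the proof goes through with adjusted constants.
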